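\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact and contractive forward-backward operators\\ under restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning at equilibrium by restarting a short unrolled block is justified when the block is a contraction. For underdetermined inverse problems, this requirement seems to conflict with accuracy. With a convex regularizer, a contractive forward-backward block cannot recover all the signals of a model exactly, unless the forward operator is injective on the affine hull of the model. We show that weak convexity removes this conflict.

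First, we attach to a signal model an explicit weakly convex regularizer that depends neither on the forward operator nor on the noise level. Suppose that the operator has a restricted isometry property whose order and constant are set by the model and by the allowed nonconvexity. Then the energy is globally strongly convex, every signal of the model is recovered exactly from noiseless data, and the forward-backward step is a global contraction in a suitable norm, uniformly in the data. A block whose depth is logarithmic in the operator norm is a Euclidean contraction.

Second, we determine up to constants how many Gaussian measurements an operator-independent regularizer needs in order to be exact with a fixed modulus of strong convexity. For $k\ge2$, the answer is $k\log^2(\ee n/k)$ for $k$-sparse vectors of $\R^n$ and $kd\log(\ee d/k)$ for $d\times d$ matrices of rank at most $k$. It is $\log^2N$ for the worst set of $N$ points. The same counts hold for exact unit-step forward-backward operators that contract in some norm, the contraction factor and the weak convexity constant being fixed.

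Third, for sparse vectors, a thresholding denoiser gives an exact contraction with $O(k\log(\ee n/k))$ measurements. In this case the additional logarithm is the price of the variational structure.
\end{abstract}

\section{Introduction}

Many learned reconstruction methods repeat one block of operations until it reaches a fixed point. The simplest guarantees for training them assume that the block is a contraction. The usual source of contraction is an injective forward operator, which most imaging problems lack. This paper studies when the structure of the signals can take the place of injectivity.

\noindent\textbf{Learning at equilibrium --} Given $A\in\R^{m\times n}$ and data $y\in\R^m$, consider the energy and the elementary step
\begin{equation}\label{eq:scheme}
E_y(x)=\tfrac12\|Ax-y\|^2+g(x),\qquad
\varphi_y(x)=D\big(x-\tau A^\top(Ax-y)\big).
\end{equation}
The choice $D=\prox_{\tau g}$ gives the forward-backward algorithm. A general denoiser $D$ gives a Plug-and-Play (PnP) scheme. Deep equilibrium methods \cite{bai,gilton} train $D$ through the fixed point of $\varphi_y$, and Jacobian-free backpropagation \cite{fung,bolte} avoids the linear system that this requires.

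The \texttt{ReTune} algorithm of Davy, Brice\~no-Arias and Pustelnik \cite{davy} restarts the block $\Phi_K=\varphi_y^K$ and differentiates only its last application. Its analysis rests on \cite[Assumption~1]{davy}: the block has a global Lipschitz constant $\delta_K<1$, and its fixed point minimizes the energy.

\noindent\textbf{Specification to low-dimensional models --} Let $\Sigma\subset\R^n$ be a set of signals of interest. We ask two things of the prior. It should be \emph{exact}: each $u\in\Sigma$ should be the equilibrium for the data $y=Au$. It should also be \emph{independent of $A$}, so that one prior serves a whole family of acquisitions.

\noindent\textbf{Limitations of the contraction assumption --} In \cite{davy}, contraction is verified for denoising, where the data term is strongly convex. The experiments with non-injective operators lie outside the theory. Adding a quadratic term to $g$ restores contraction, but it biases the estimate. No convex regularizer avoids this bias, unless $A$ is injective on the affine hull of $\Sigma$ (Lemma~\ref{lem:obstructions}). For sparse vectors or low-rank matrices, this hull is the whole space.

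\noindent\textbf{State-of-the-art --} Contraction of PnP and equilibrium iterations is proved in \cite{ryu,gilton} for strongly convex data terms. For non-injective $A$, the contraction results that we know of use linear, nonexpansive or contractive denoisers \cite{athalye,sinha,shukla}. A fixed denoiser of one of these types has a convex set of fixed points, so it meets the same obstruction as a convex regularizer. Weakly convex priors \cite{hurault,goujon} give convergence to critical points, which need not be unique.

Restricted isometry and restricted eigenvalue conditions yield linear convergence towards the true signal \cite{blumensath,liu,traonmilin} and control the stationary points of nonconvex energies \cite{loh,carlsson}. These works do not construct a denoiser under which any two runs contract for arbitrary data. Globally Lipschitz decoders are known to exist under restricted isometry \cite{cohen}, but they are obtained by an extension theorem for one given $A$. The closest idea to ours is convex-nonconvex regularization \cite{selesnick}, where a nonconvex penalty leaves the energy convex. There the penalty is built from $A$, and the energy is not strongly convex when $A$ has a kernel.

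\noindent\textbf{Contributions and organization of the paper --} Section~\ref{sec:basics} identifies what an exact contraction requires.

Section~\ref{sec:proposed} introduces a weakly convex regularizer given by a supremum over $\Sigma$. Under a restricted isometry property, Theorem~\ref{th:main} gives exactness, global strong convexity and global contraction together. Thus \cite[Assumption~1]{davy} holds without injectivity and without bias on $\Sigma$.

Section~\ref{sec:measurements} treats Gaussian operators. The counts $m_\Sigma$ of Table~\ref{tab:counts} are sufficient up to constants (Theorem~\ref{th:upper}). They are also necessary for any operator-independent regularizer to be exact with a fixed modulus of strong convexity (Theorem~\ref{th:lower}). Necessity holds for models (a) and (b) with $k\ge2$, and for the worst models of types (c), with $d\ge2$, and (d). For sparse vectors, Theorem~\ref{th:threshold} obtains an exact contraction at the classical count by giving up the energy.

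\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
& Model $\Sigma$ & Classical count & $m_\Sigma$\\
\midrule
(a) & $k$-sparse vectors of $\R^n$ & $k\log(\ee n/k)$ & $k\log^2(\ee n/k)$\\
(b) & $d\times d$ matrices of rank at most $k$ & $kd$ & $kd\log(\ee d/k)$\\
(c) & union of $M\ge2$ subspaces of dimension $d$ & $d+\log M$ & $(d+\log M)\log M$\\
(d) & at most $N$ points, $N\ge2$ & $\log N$ & $\log^2N$\\
\bottomrule
\end{tabular}
\caption{Numbers of Gaussian measurements, up to constants. The classical count suffices for $A$ to nearly preserve the distances within $\Sigma$.}
\label{tab:counts}
\end{table}

Several tools come from elsewhere. Our formula for $g$ is a Legendre-dual form of the convex extension formulas of \cite{azagra}. Replacing $\ell_1$ by $\ell_p$ with $p$ close to $1$ is classical in mirror descent \cite{nemirovski}. Lemma~\ref{lem:transfer} is an instance of Maurey's sampling argument, in the spirit of \cite{oliveira}. The lower bound draws on the relation between uniform convexity and martingales \cite{pisier}.

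\section{Basics of contraction and convexity}\label{sec:basics}

\subsection{Notation and first obstructions}

We write $\|\cdot\|$ for the Euclidean norm of a signal and for the spectral norm of an operator. Matrix signals carry the Frobenius norm. The letters $c,C$ denote positive universal constants. A \emph{Gaussian operator} has independent $\mathcal N(0,1/m)$ entries.

A function $g\colon\R^n\to(-\infty,+\infty]$ is \emph{$\lambda$-weakly convex} if it is proper and lower semicontinuous and $g+\frac\lambda2\|\cdot\|^2$ is convex. For $\tau>0$ with $\tau\lambda<1$, set
\[
H=\tau g+\tfrac12\|\cdot\|^2,\qquad Q=\Id-\tau A^\top A.
\]
Then $H$ is strongly convex, $D=\prox_{\tau g}$ is single-valued and Lipschitz continuous, and $x=D(z)$ if and only if $z\in\partial H(x)$ \cite{bauschke}. Moreover,
\begin{equation}\label{eq:HQ}
\varphi_y(x)=D(Qx+\tau A^\top y),\qquad
\tau E_y(x)=H(x)-\tfrac12\ip{x}{Qx}-\tau\ip{A^\top y}{x}+\tfrac\tau2\|y\|^2 .
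\end{equation}
Hence, whenever $E_y$ is convex, its minimizers are the fixed points of $\varphi_y$.

A denoiser is \emph{exact on $\Sigma$} if $D(u)=u$ for all $u\in\Sigma$, that is, $\varphi_{Au}(u)=u$. If $\varphi_y^K$ is a contraction, its unique fixed point is also fixed by $\varphi_y$. Exactness then means that the restarts converge to $u$ when $y=Au$.

\begin{lemma}\label{lem:obstructions}
Let $D\colon\R^n\to\R^n$ be exact on a set $\Sigma$ with at least two points.
\begin{enumerate}
\item Suppose that the set of fixed points of $D$ is convex, as it is when $D$ is nonexpansive or linear. If, for some $K$, the block $\varphi_y^K$ is a contraction for every $y$, then $A$ is injective on the affine hull of $\Sigma$.
\item Suppose that $D$ does not depend on the Gaussian operator $A$. If, with probability at least $1/2$, the step $\varphi_y$ is $\delta_1$-Lipschitz in the Euclidean norm for every $y$, then $\delta_1\ge1-2m/n$.
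\end{enumerate}
\end{lemma}

\begin{proof}
1. Every $x\in\conv\Sigma$ is fixed by $D$, hence by $\varphi_{Ax}$. By uniqueness of the fixed point, $A$ is injective on $\conv\Sigma$. This set has nonempty interior in the affine hull of $\Sigma$.

2. We may assume $2m<n$. Let $\cG$ be the event in the statement. For $A\in\cG$, $w\in\ker A$ and $z\in\R^n$, the choice $y=Az$ gives $\|D(z+w)-D(z)\|\le\delta_1\|w\|$. Let $P_A$ be the orthogonal projector onto $\ker A$. Since $\EE[\Id-P_A]=(m/n)\Id$, we have
\[
\bar P:=\EE[P_A\mid\cG]\succeq(1-2m/n)\Id .
\]
Take distinct $u,u'\in\Sigma$ and $v=u-u'$. As $v=\EE[P_A\bar P^{-1}v\mid\cG]$, the vector $v$ is a finite convex combination $\sum_i\alpha_iw_i$ with $w_i\in\ker A_i$, $A_i\in\cG$ and $\|w_i\|\le\|v\|/(1-2m/n)$. Moving from $u'$ to $u$ by the steps $\alpha_iw_i$ gives
$\|v\|=\|D(u)-D(u')\|\le\delta_1\|v\|/(1-2m/n)$.
\end{proof}

For $m\ll n$, a useful Euclidean contraction factor can therefore only come from a block of several steps. This is what \cite[Assumption~1]{davy} permits. A single step may still contract well in another norm.

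\subsection{From contraction to strong convexity}

The next lemma shows that a forward-backward step cannot contract, in any norm, unless the energy is strongly convex.

\begin{lemma}\label{lem:converse}
Let $g$ be $\lambda$-weakly convex, $\tau\lambda<1$, $D=\prox_{\tau g}$ and $\rho\in(0,1)$. Suppose that there is a norm on $\R^n$ for which every $\varphi_y$ is $\rho$-Lipschitz. Then every $E_y$ is strongly convex with modulus $(1-\rho)(1-\tau\lambda)/\tau$.
\end{lemma}

\begin{proof}
Set $H_t=H-\frac t2\ip{\cdot}{Q\,\cdot}$. The set of $t\in[0,1/\rho]$ for which $H_t$ is convex is closed and contains $0$. Let $t$ be its largest element, and suppose that $t<1/\rho$.

For $b\in\R^n$, the identity $b=Qb+\tau A^\top Ab$ gives
\[
D(tQx+b)=\varphi_{Ab}(tx+b).
\]
This is a $t\rho$-contraction in $x$, and it is Lipschitz in $b$. It thus has a unique fixed point, which is a Lipschitz function of $b$. The fixed-point equation reads $b\in\partial H(x)-tQx=\partial H_t(x)$. So the conjugate of $H_t$ has a Lipschitz gradient on $\R^n$, and $H_t$ is strongly convex \cite[Theorem~18.15]{bauschke}. Then $H_{t'}$ is convex for $t'$ slightly larger than $t$, which is a contradiction.

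Hence $H_{1/\rho}$ is convex. We conclude from $\tau E_0=H_1=\rho H_{1/\rho}+(1-\rho)H$, since $H$ is $(1-\tau\lambda)$-strongly convex and $E_y-E_0$ is affine.
\end{proof}

\section{Proposed regularizer}\label{sec:proposed}

By Section~\ref{sec:basics}, the regularizer must be strongly convex along $\ker A$ without knowing $A$, while being stationary at every point of $\Sigma$. We achieve this with a uniformly convex norm that is at most Euclidean on differences of signals, and much larger on the directions that $A$ may annihilate.

\subsection{Construction}

Let $\cA$ be a symmetric set of unit vectors, called atoms, and let $V$ be its span. The atomic norm of $v\in V$ is
\[
\|v\|_{\cA}=\inf\Big\{\sum_jc_j:\ v=\sum_jc_ja_j,\ c_j\ge0,\ a_j\in\cA\Big\},
\]
where the sums are finite.

\begin{assumption}\label{as:model}
The set $\Sigma$ is nonempty, $\Sigma-\Sigma\subset V$, and there are a norm $\nu$ on $V$ and a number $s>0$ such that:
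\begin{enumerate}
\item $\nu(u-u')\le\|u-u'\|$ for all $u,u'\in\Sigma$;
\item $\nu(x+v)^2+\nu(x-v)^2\ge2\nu(x)^2+\frac2s\|v\|_{\cA}^2$ for all $x,v\in V$.
\end{enumerate}
\end{assumption}

We set $\nu=+\infty$ outside $V$. For $\eta\in(0,1)$, the proposed regularizer is
\begin{equation}\label{eq:g}
g(x)=\frac\eta2\,\sup_{u\in\Sigma}\Big\{\nu(x-u)^2-\|x-u\|^2\Big\}.
\end{equation}
In the rest of this section, $\varphi_y$ is the step \eqref{eq:scheme} with $\tau=1$ and $D=\prox_g$.

\begin{lemma}\label{lem:models}
Assumption~\ref{as:model} holds in the following cases.
\begin{enumerate}
\item There are subspaces $V_1,\dots,V_M$ and an integer $1\le\kappa\le M$ such that each element of $\Sigma-\Sigma$ is a sum of at most $\kappa$ mutually orthogonal vectors taken from distinct $V_j$. The atoms are the unit vectors of the $V_j$, and $s=\ee\kappa(1+2\log(M/\kappa))$.
\item $\Sigma$ is the set of $d\times d$ matrices of rank at most $k$. The atoms are the unit matrices of rank one, and $s$ is as in case~1 with $M=d$ and $\kappa=\min\{2k,d\}$.
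\item $\Sigma$ is any nonempty set, and the vectors $(u-u')/\|u-u'\|$, for $u\ne u'$ in $\Sigma$, are covered by $N$ balls of radius $n^{-1/2}$ centered at unit vectors. The atoms are these centers and the canonical basis vectors, with both signs, and $s=4\ee(1+2\log(N+n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $q=2+2\log(M/\kappa)$ and $p=q/(q-1)\in(1,2]$. Define
\begin{equation}\label{eq:nu}
\nu(v)=\kappa^{1/2-1/p}\min\Big\{\Big(\sum_j\|v_j\|^p\Big)^{1/p}:\ v=\sum_jv_j,\ v_j\in V_j\Big\}.
\end{equation}
H\"older's inequality over $\kappa$ terms gives the first condition. Over $M$ terms, it gives
\[
\|v\|_{\cA}^2\le\kappa(M/\kappa)^{2/q}\nu(v)^2\le\ee\kappa\,\nu(v)^2 .
\]
Take optimal decompositions of $x+v$ and $x-v$. Their half-sum and half-difference decompose $x$ and $v$. Inequality \eqref{eq:bcl} of the Appendix then yields
\[
\nu(x+v)^2+\nu(x-v)^2\ge2\nu(x)^2+2(p-1)\nu(v)^2.
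\]
Since $p-1=1/(q-1)$, the second condition follows.

2. Take for $\nu$ the Schatten $p$-norm multiplied by $\kappa^{1/2-1/p}$. The atomic norm is the nuclear norm. The two H\"older inequalities apply to the singular values, and \eqref{eq:bcl} applies directly.

3. Use \eqref{eq:nu} with the $M=N+n$ lines spanned by the atoms and $\kappa=1$, so that $\nu\le\|\cdot\|_{\cA}$. A normalized difference is a center plus a vector of $\ell_1$ norm at most $1$, so its atomic norm is at most $2$. The norm $\nu/2$ therefore satisfies both conditions.
\end{proof}

\subsection{Theoretical analysis}

\begin{assumption}[Restricted isometry]\label{as:rip}
For some integer $r\ge s/\eta$ and some $\eps\in(0,1-\eta)$, every linear combination $w$ of at most $2r$ atoms satisfies
\[
(1-\eps)\|w\|^2\le\|Aw\|^2\le(1+\eps)\|w\|^2 .
\]
\end{assumption}

The constant $\eps$ need not be small. Bounds $\alpha_-\|w\|^2\le\|Aw\|^2\le\alpha_+\|w\|^2$ with $0<\alpha_-<\alpha_+$ take this form after rescaling $A$, with $\eps=(\alpha_+-\alpha_-)/(\alpha_++\alpha_-)$.

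We first extend the hypothesis to all of $V$, using the norm
\[
|v|=\Big(\|v\|^2+\tfrac1r\|v\|_{\cA}^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:rip}, let $Q=\Id-A^\top A$ and $\beta=\max\{1,\sqrt2\|A\|\}$. For all $v,v'\in V$,
\[
|\ip{v}{Qv'}|\le\eps|v|\,|v'|,\qquad\|Av\|\le\sqrt2\,|v|,\qquad\|Qv\|\le\beta|v| .
\]
\end{lemma}

\begin{proof}
Write $v=\sum_jc_ja_j$ with $c_j\ge0$ and $S=\sum_jc_j>0$. Let $w$ be the average of $r$ independent vectors, each equal to $Sa_j$ with probability $c_j/S$. Then $\EE w=v$ and $\EE\|w\|^2\le\|v\|^2+S^2/r$. Construct $w'$ from $v'$ in the same way, independently of $w$.

The vectors $w,w'$ lie in a subspace spanned by at most $2r$ atoms. On this subspace, the symmetric form $\ip{\cdot}{Q\,\cdot}$ has norm at most $\eps$. Hence
\[
|\ip{v}{Qv'}|=|\EE\ip{w}{Qw'}|\le\eps\,\EE\|w\|\,\EE\|w'\| .
\]
Taking the infimum over decompositions proves the first inequality. The second follows from $\|Av\|^2=\|v\|^2-\ip{v}{Qv}$. For the third, note that $\|Qv\|^2\le\|v\|^2+(\|A\|^2-2)\|Av\|^2$. This is at most $|v|^2$ if $\|A\|^2\le2$, and at most $2\|A\|^2|v|^2$ otherwise.
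\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:model}, the function \eqref{eq:g} is $\eta$-weakly convex and $\prox_g$ is exact on $\Sigma$. Let $A$ be any operator satisfying Assumption~\ref{as:rip}, and set
\[
\mu=1-\eta-\eps,\qquad\rho=\frac{\eps}{1-\eta}<1,\qquad\beta=\max\{1,\sqrt2\|A\|\}.
\]
\begin{enumerate}
\item For every $y$, the energy $E_y$ is $\mu$-strongly convex. Its minimizer $\widehat x(y)$ is the unique fixed point of $\varphi_y$, and $\widehat x(Au)=u$ for all $u\in\Sigma$.
\item There is a norm on $\R^n$ for which every $\varphi_y$ is $\rho$-Lipschitz. In the Euclidean norm, $\Phi_K=\varphi_y^K$ is $\delta_K$-Lipschitz with
\begin{equation}\label{eq:deltaK}
\delta_K=\frac\beta\eps\,\rho^K .
\end{equation}
\item For all $y,y',\zeta\in\R^m$ and $u\in\Sigma$,
\[
\|\widehat x(y)-\widehat x(y')\|\le\frac{\sqrt2}{\mu}\|y-y'\|,\qquad
\|\widehat x(Au+\zeta)-u\|\le\frac{\nu^*(A^\top\zeta)}{\mu\sqrt\eta},
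\]
where $\nu^*(z)=\sup\{\ip zv:\nu(v)\le1\}$.
\end{enumerate}
\end{theorem}

As $\eta\to0$, at the cost of a larger order $r$, the factor $\rho$ tends to $(\alpha_+-\alpha_-)/(\alpha_++\alpha_-)$. This is the optimal forward-backward factor of the strongly convex case, with the restricted constants in place of the global ones.

\begin{proof}
\emph{The regularizer.} For $x\in\Sigma$, all the terms in \eqref{eq:g} are nonpositive and the term $u=x$ vanishes. So $g=0$ on $\Sigma$. Differences of points of $\dom g$ lie in $V$. Next,
\[
g(x)+\frac\eta2\|x\|^2=\frac\eta2\sup_{u\in\Sigma}\big\{\nu(x-u)^2+2\ip xu-\|u\|^2\big\}
\]
is a supremum of lower semicontinuous convex functions, so $g$ is $\eta$-weakly convex. For $u\in\Sigma$,
\[
g(x)+\tfrac12\|x-u\|^2\ge\tfrac{1-\eta}2\|x-u\|^2\ge0=g(u),
\]
which shows that $D(u)=u$.

The second condition of Assumption~\ref{as:model} applies to each term of the supremum, with the same remainder. It thus passes to the supremum. With $H=g+\frac12\|\cdot\|^2$ and $\eta/s\ge1/r$, we obtain, for $x\pm v\in\dom g$,
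\begin{equation}\label{eq:Hconvex}
H(x+v)+H(x-v)-2H(x)\ge(1-\eta)\|v\|^2+\frac\eta s\|v\|_{\cA}^2\ge(1-\eta)|v|^2 .
\end{equation}
Since $z\in\partial H(D(z))$, Lemma~\ref{lem:monotone} of the Appendix gives
\begin{equation}\label{eq:cocoercive}
(1-\eta)\,|D(z)-D(z')|^2\le\ip{z-z'}{D(z)-D(z')}\qquad(z,z'\in\R^n).
\end{equation}

\emph{Part 1.} By \eqref{eq:HQ}, \eqref{eq:Hconvex} and Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:Econvex}
E_y(x+v)+E_y(x-v)-2E_y(x)\ge(1-\eta)|v|^2-\ip v{Qv}\ge\mu|v|^2\ge\mu\|v\|^2 .
\end{equation}
The function $E_y$ is proper and lower semicontinuous, so it is $\mu$-strongly convex. The other claims follow from \eqref{eq:HQ} and exactness.

\emph{Part 2.} Define a norm on $\R^n$ by
\[
\|\Delta\|_\star=\inf_{v\in V}\Big\{|v|+\frac\beta\eps\|\Delta-v\|\Big\}.
\]
It satisfies $\|\Delta\|\le\|\Delta\|_\star\le(\beta/\eps)\|\Delta\|$. Let $\Delta=x-x'$ and $\Delta^+=\varphi_y(x)-\varphi_y(x')\in V$. For any $v\in V$, \eqref{eq:cocoercive} and Lemma~\ref{lem:transfer} give
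\[
(1-\eta)|\Delta^+|^2\le\ip{v}{Q\Delta^+}+\ip{\Delta-v}{Q\Delta^+}
\le\eps\Big(|v|+\frac\beta\eps\|\Delta-v\|\Big)|\Delta^+| .
\]
Hence $\|\Delta^+\|_\star\le|\Delta^+|\le\rho\|\Delta\|_\star$. Iterating and comparing the two norms gives \eqref{eq:deltaK}.

\emph{Part 3.} Let $v=\widehat x(y)-\widehat x(y')$. We have $A^\top y\in\partial E_0(\widehat x(y))$, and likewise for $y'$. By \eqref{eq:Econvex} and Lemmas~\ref{lem:transfer} and~\ref{lem:monotone},
\[
\mu|v|^2\le\ip{y-y'}{Av}\le\sqrt2\,\|y-y'\|\,|v| ,
\]
which is the first bound.

Now let $y=Au+\zeta$ and $v=\widehat x(y)-u$. Use $E_y(\widehat x(y))\le E_y(u)$ and keep only the term $u$ in \eqref{eq:g}:
\[
\|Av\|^2+\eta\nu(v)^2-\eta\|v\|^2\le2\nu^*(A^\top\zeta)\,\nu(v).
\]
Assumption~\ref{as:model} at $x=0$ gives $\|v\|_{\cA}^2\le s\nu(v)^2$. Therefore
\[
\|Av\|^2\ge\|v\|^2-\eps|v|^2\ge(1-\eps)\|v\|^2-\eps\eta\,\nu(v)^2 .
\]
As $1-\eps\ge\mu$, we obtain
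\[
\mu\|v\|^2\le2\nu^*(A^\top\zeta)\nu(v)-\eta\mu\,\nu(v)^2\le\frac{\nu^*(A^\top\zeta)^2}{\eta\mu}.\qedhere
\]
\end{proof}

\noindent\textbf{Statistical accuracy --} For $k$-sparse vectors, take the coordinate axes in \eqref{eq:nu} and $\kappa=\min\{2k,n\}$. Then $\nu^*(z)=\kappa^{1/2-1/q}\|z\|_q$. If $\zeta\sim\mathcal N(0,\sigma^2\Id)$, the coordinates of $A^\top\zeta$ are Gaussian with variance at most $2\sigma^2$. Jensen's inequality gives $\EE\|A^\top\zeta\|_q^2\le2\sigma^2q\,n^{2/q}$, and so, for $u\in\Sigma$,
\[
\EE\|\widehat x(Au+\zeta)-u\|^2\le\frac{C}{\eta\mu^2}\,\sigma^2k\log(\ee n/k).
\]
This is the minimax order of sparse regression \cite{raskutti}, and $g$ does not depend on $\sigma$.

\subsection{Consequence for restarted learning}

Let the model and its norm depend on a parameter $\theta$ in an open set. Fix $A$ and $y$, and write $\Phi_K(\cdot,\theta)$ and $\widehat x_\theta$ for the block and the minimizer.

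\begin{corollary}\label{cor:retune}
Suppose that Assumptions~\ref{as:model} and~\ref{as:rip} hold for every $\theta$ with the same $\eta$ and $\eps$, and let $K>\log(\beta/\eps)/\log(1/\rho)$. Then \cite[Assumption~1]{davy} holds with the constant \eqref{eq:deltaK}. After $T$ restarts from $x_0$, the distance to $\widehat x_\theta$ is at most $\delta_K^T\|x_0-\widehat x_\theta\|$. Wherever the two derivatives exist,
\[
\big\|\partial_\theta\Phi_K(\widehat x_\theta,\cdot)(\theta)-\partial_\theta\widehat x_\theta\big\|\le\delta_K\|\partial_\theta\widehat x_\theta\| .
\]
\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{th:main}. Since $\widehat x_\theta$ and $\widehat x_{\theta'}$ are fixed points of their blocks,
\[
\big[\Phi_K(\widehat x_\theta,\theta')-\Phi_K(\widehat x_\theta,\theta)\big]-\big[\widehat x_{\theta'}-\widehat x_\theta\big]
=\Phi_K(\widehat x_\theta,\theta')-\Phi_K(\widehat x_{\theta'},\theta').
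\]
The right-hand side has norm at most $\delta_K\|\widehat x_{\theta'}-\widehat x_\theta\|$. Divide by $\|\theta'-\theta\|$ and let $\theta'\to\theta$ along any direction.
\end{proof}

\section{Number of measurements}\label{sec:measurements}

\subsection{Sufficient number of measurements}

\begin{theorem}\label{th:upper}
Let $\Sigma$ and $m_\Sigma$ be as in Table~\ref{tab:counts}. Alternatively, let $\Sigma$ be as in case~3 of Lemma~\ref{lem:models}, with $n\ge2$ and $m_\Sigma=\log^2(N+n)$. Let $\eps,\eta>0$ with $\eps+\eta<1$. There is a regularizer \eqref{eq:g}, depending only on $\Sigma$ and $\eta$, such that the conclusions of Theorem~\ref{th:main} hold for a Gaussian operator with probability at least $1-2\exp(-c\eps^2m)$, provided that
\[
m\ge\frac{C\,m_\Sigma}{\eta\,\eps^2}.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:models} and take $r=\lceil s/\eta\rceil$. Let $S$ be the set of unit vectors that are combinations of at most $2r$ atoms. By the facts recalled in the Appendix, it suffices to show that its Gaussian width satisfies $\omega(S)^2\le Cm_\Sigma/\eta$.

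In (a), use the coordinate axes and $\kappa=\min\{2k,n\}$. Then $k\le s\le Ck\log(\ee n/k)$. The vectors of $S$ are $2r$-sparse, so $\omega(S)^2\le Cr\log(\ee n/k)$.

In (b), $s\le Ck\log(\ee d/k)$. The matrices of $S$ have rank at most $2r$, so $\omega(S)^2\le8rd$.

In (c), $\Sigma-\Sigma$ is covered by $M^2$ subspaces of dimension at most $2d$. With $\kappa=1$, we get $s\le C\log M$. The set $S$ is covered by $M^{4r}$ subspaces of dimension at most $4rd$, so $\omega(S)^2\le Cr(d+\log M)$.

In (d) and in the last case, the atoms lie on at most $M$ lines, with $M=N^2$ and $M=N+n$ respectively. Then $s\le C\log M$ and $\omega(S)^2\le Cr\log M$.
\end{proof}

For instance, $\eps=\eta=1/4$ gives $\mu=1/2$ and $\rho=1/3$. If $m\le n$, then $\|A\|\le3\sqrt{n/m}$ outside an event of probability at most $\ee^{-n/2}$, in which case
\[
\delta_K\le17\sqrt{n/m}\;3^{-K}.
\]
The depth to be differentiated is thus logarithmic in the undersampling ratio.

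\subsection{Necessary number of measurements}

The counts $m_\Sigma$ exceed the classical ones. We now show that no other choice of regularizer closes this gap.

\begin{theorem}\label{th:lower}
Let $\mu\in(0,1]$, and let $g\colon\R^n\to(-\infty,+\infty]$ be any proper function that does not depend on the Gaussian operator $A$. Suppose that, on an event of probability at least $1/2$,
\begin{equation}\label{eq:good}
E_0\text{ is $\mu$-strongly convex, and every $u\in\Sigma$ minimizes $E_{Au}$.}
\end{equation}
Then $m\ge c\,\mu\,m_\Sigma$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\Sigma$ is the set of $k$-sparse vectors, with $2\le k\le n$;
\item[(b)] $\Sigma$ is the set of $d\times d$ matrices of rank at most $k$, with $2\le k\le d$;
\item[(c)] $\Sigma$ is a certain union of $M\ge2$ subspaces of dimension $d\ge2$, with $n=1+M(d-1)$;
\item[(d)] $\Sigma$ is a certain set of at most $N$ points, where $N\ge2$, and $\Sigma$ and $n$ depend only on $N$.
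\end{enumerate}
\end{theorem}

The idea is as follows. The function $g$ is strongly convex along every direction that is nearly annihilated by \emph{some} operator satisfying \eqref{eq:good}. A vector spread over many coordinates can nearly cancel a fixed column of $A$, which provides many such directions. We build a martingale that moves along them from $0$ to $\Sigma$. The mean of $g$ tends to grow at each step, whereas exactness bounds its total growth.

The next lemma makes this precise. Let $e_0$ be a unit vector and $\Gamma$ a compact group of orthogonal maps fixing $e_0$. Let $\xi_1,\dots,\xi_L$ be independent uniform signs, and
\[
X_t=\sum_{j\le t}\xi_jw_j ,
\]
where $w_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ with values in a single $\Gamma$-orbit $\cW_t\subset e_0^\perp$. Let $R_t>0$ be the common norm of the elements of $\cW_t$, and $\omega_t$ its Gaussian width. Set
\[
R^2=\sum_tR_t^2=\EE\|X_L\|^2,\qquad J=441nL,\qquad h=R/\sqrt J .
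\]

\begin{lemma}\label{lem:tree}
Suppose that $\Sigma$ contains $jhe_0$ and $jhe_0+\gamma X_L$ for all integers $|j|\le J$, all $\gamma\in\Gamma$ and all values of the signs. If \eqref{eq:good} holds with probability at least $1/2$ for a proper function $g$ independent of the Gaussian operator $A$, then
\[
m\ge\frac{\mu}{126\,R^2}\sum_{t=1}^L\omega_t^2 .
\]
\end{lemma}

\begin{proof}
Let $\cG$ be the event on which \eqref{eq:good} holds, and set $\chi(v)=\inf_{A\in\cG}\|Av\|^2$. This function is upper semicontinuous, and $\chi(v)\le\EE[\|Av\|^2\mid\cG]\le2\|v\|^2$. For all $x,v\in\R^n$ and $u\in\Sigma$, property \eqref{eq:good} gives
\begin{align}
g(x+v)+g(x-v)&\ge2g(x)+\mu\|v\|^2-\chi(v),\label{eq:gain}\\
g(u)&\le g(x)+\tfrac12\chi(u-x)\le g(x)+\|u-x\|^2.\label{eq:flat}
\end{align}
In particular, $g$ is finite on $\Sigma$.

\emph{Step 1: fixing one column.} Identify $A$ with the independent pair $(a,B)$, where $a=Ae_0$ and $B$ is the restriction of $A$ to $e_0^\perp$. The inequalities of Markov and Chernoff give
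\[
\PP(\|a\|>3)+\PP(\|a\|<\tfrac1{20})\le\tfrac19+\tfrac{\sqrt\ee}{20}<\tfrac14 .
\]
By Fubini's theorem, we can fix a vector $a$ with $\frac1{20}\le\|a\|\le3$ such that $\cG_a=\{B:(a,B)\in\cG\}$ has probability at least $1/4$.

Let $F(B)$ be the Frobenius distance from $B$ to $\cG_a$. The Gaussian Poincar\'e inequality gives $\Var F\le1/m$. Since $F$ vanishes with probability at least $1/4$, the Cauchy--Schwarz inequality gives $(\EE F)^2\le\frac34\EE F^2$. Hence $\EE F^2\le4/m\le4$.

\emph{Step 2: cancelling this column.} The vector $G=\sqrt m\,B^\top a/\|a\|$ is standard Gaussian in $e_0^\perp$. It is independent of $\Pi B$, where $\Pi$ is the orthogonal projector onto $a^\perp$. Fix $t$, and let $W$ minimize $\ip{\cdot}{G}$ over $\cW_t$. The minimizer is almost surely unique, because a support function is differentiable almost everywhere. Its law is therefore $\Gamma$-invariant, that is, uniform on the orbit $\cW_t$.

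The variable $\ip WG$ has mean $-\omega_t$. It is an $R_t$-Lipschitz function of $G$, so its variance is at most $R_t^2$. With $\bar c_t=\omega_t/(\sqrt m\|a\|)$, we have
\[
\bar c_ta+BW=\frac{\omega_t+\ip WG}{\sqrt m}\,\frac a{\|a\|}+\Pi BW,
\]
and thus
\[
\EE\|\bar c_ta+BW\|^2\le\frac{R_t^2}m+\frac{m-1}mR_t^2=R_t^2 .
\]
Let $c_t=h\lceil\bar c_t/h\rceil$. Comparing $B$ with the elements of $\cG_a$ gives
\[
\chi(c_te_0+W)^{1/2}\le\|\bar c_ta+BW\|+3h+R_tF(B).
\]
The right-hand side has $L^2$ norm at most $3R_t+3h$.

Let $\gamma$ be Haar-distributed in $\Gamma$ and independent of the signs. Then $\gamma w_t$ has the law of $W$. Since $h\sqrt L\le R/21$, we obtain
\begin{equation}\label{eq:loss}
\sum_t\EE\,\chi(c_te_0+\gamma w_t)\le\big(3R+3h\sqrt L\big)^2\le10R^2 .
\end{equation}

\emph{Step 3: the martingale.} Set $Y_t=\sum_{j\le t}\xi_j(c_je_0+\gamma w_j)$, with $Y_0=0$. Since $0\le\omega_t\le R_t\sqrt n$,
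\[
\sum_tc_t\le20\sqrt{nL}\,R+Lh=(420nL+L)h\le Jh .
\]
Therefore $Y_L=jhe_0+\gamma X_L$ for an integer $|j|\le J$, and $Y_L\in\Sigma$. Apply \eqref{eq:flat} to the $|j|$ steps of length $h$ from $0$ to $jhe_0$, and then to the step from $jhe_0$ to $Y_L$. This gives
\[
g(Y_L)\le g(0)+Jh^2+\|X_L\|^2 .
\]
Writing $\EE_\xi$ for the average over the signs, we get $\EE_\xi\,g(Y_L)-g(0)\le2R^2$ for each $\gamma$.

By \eqref{eq:gain} and backward induction, all the values $g(Y_t)$ are finite. Applying \eqref{eq:gain} at each step then gives
\[
\EE_\xi\,g(Y_L)-g(0)\ge\frac12\sum_t\Big(\mu c_t^2-\EE_\xi\,\chi(c_te_0+\gamma w_t)\Big).
\]
Combine the two bounds, average over $\gamma$ and use \eqref{eq:loss}. We find $\mu\sum_tc_t^2\le14R^2$. The result follows from $c_t^2\ge\omega_t^2/(9m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $f_1,\dots,f_M$ be orthonormal vectors of $e_0^\perp$, let $1\le\kappa\le M$, and set $L=1+\lfloor\log_2(M/\kappa)\rfloor$. For a set $I$ of indices, let $f_I$ be the average of the $f_i$ over $i\in I$.

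Start from a set $I_1$ of size $\kappa2^{L-1}$ and $w_1=f_{I_1}$. If $X_{t-1}=\xi_1f_{I_{t-1}}$, split $I_{t-1}$ into two halves $I'$ and $I''$, and put $w_t=\xi_1(f_{I'}-f_{I''})/2$. Then $X_t=\xi_1f_{I_t}$, where $I_t$ is one of the halves.

The final set has $\kappa$ elements, so $R^2=1/\kappa$. In the basis $(f_i)$, the vector $w_t$ has $\ell_t$ nonzero coordinates, all equal to $\pm1/\ell_t$. Here $\ell_t$ is deterministic and $\lfloor M/\ell_t\rfloor\ge\max\{1,2^{t-2}\}$.

(a) Take $M=n-1$ and $\kappa=k-1$. Let $e_0,f_1,\dots,f_M$ be the canonical basis and $\Gamma$ the group of signed permutations of the $f_i$. The points required in Lemma~\ref{lem:tree} are $k$-sparse. The width $\omega_t$ is the expected average of the $\ell_t$ largest magnitudes among $M$ independent standard Gaussian variables. Taking one maximum in each of $\ell_t$ disjoint groups of size $\lfloor M/\ell_t\rfloor$ gives $\omega_t^2\ge ct$. Hence $m\ge c\mu\kappa L^2$. Finally, $\kappa\ge k/2$ and $L\ge\frac12\log(\ee n/k)$.

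(b) Take $M=d-1$ and $\kappa=k-1$. Let $f_1,\dots,f_M,e_0$ be the diagonal matrix units. Let $\Gamma$ act by left and right multiplication by orthogonal matrices that fix the last basis vector. The required points have rank at most $k$. The width $\omega_t$ is the expected average of the $\ell_t$ largest singular values of an $M\times M$ standard Gaussian matrix. It is at least the expected average of all of them, so $\omega_t^2\ge cM$. Hence $m\ge c\mu\kappa ML$, with $L\ge\frac12\log(\ee d/k)$.

(c) Write $\R^n$ as an orthogonal sum $\R e_0\oplus V_1\oplus\dots\oplus V_M$ with $\dim V_i=d-1$, and let $\Sigma=\bigcup_i(\R e_0\oplus V_i)$. Take $\kappa=1$ and $f_i\in V_i$. Let $\Gamma$ consist of all the orthogonal maps that fix $e_0$ and permute the $V_i$. Then $\omega_t$ is the expected average of the $\ell_t$ largest block norms of a standard Gaussian vector. As in (a) and (b), $\omega_t^2\ge c\max\{t,d-1\}$. Hence $m\ge c\mu(L^2+dL)$, with $L\ge\log M$.

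(d) In case (a) with $k=2$, Lemma~\ref{lem:tree} uses at most $(2J+1)(2n-1)\le Cn^3$ points. Let $\Sigma$ be this finite set, with $n=\lfloor(N/C)^{1/3}\rfloor$. If $n\ge2$, we get $m\ge c\mu\log^2N$. Otherwise $N$ is bounded by a universal constant, and the claim holds for any $\Sigma$ because $m\ge1$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $\rho,\eta\in(0,1)$ and a model of Theorem~\ref{th:lower}. Let $m^*$ be the least $m$ for which there is an $\eta$-weakly convex $g$, independent of the Gaussian operator $A$, with the following properties. The denoiser $\prox_g$ is exact on $\Sigma$, and, with probability at least $1/2$, all the unit-step operators $\varphi_y$ are $\rho$-Lipschitz in a common norm, which may depend on $A$. Then
\[
c\,(1-\rho)(1-\eta)\,m_\Sigma\ \le\ m^*\ \le\ \frac{C\,m_\Sigma}{\eta\,\rho^2(1-\eta)^2}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper} with $\eps=\rho(1-\eta)$. For the lower bound, Lemma~\ref{lem:converse} gives strong convexity with $\mu=(1-\rho)(1-\eta)$. The fixed point $u$ of $\varphi_{Au}$ then minimizes $E_{Au}$, so Theorem~\ref{th:lower} applies.
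\end{proof}

\subsection{Beyond proximal denoisers}

For sparse vectors, the additional logarithm disappears if the denoiser need not come from a regularizer. Let $8k\le n$. For $z\in\R^n$, let $t(z)$ be the average of the magnitudes of ranks $k+1$ to $2k$, in decreasing order. Let $D(z)$ be the soft thresholding of $z$ at level $t(z)$. Data-dependent thresholds are classical in iterative thresholding \cite{maleki}. The averaging is what makes the constant below independent of $k$.

\begin{theorem}\label{th:threshold}
This denoiser is exact on $k$-sparse vectors. Suppose that $|\,\|Aw\|^2-\|w\|^2|\le\eps\|w\|^2$ for all $8k$-sparse $w$, with $\eps\in(0,1/6)$. Then all the operators $\varphi_y$ with $\tau=1$ are $6\eps$-Lipschitz in a common norm. For a Gaussian operator, the hypothesis holds with probability at least $1-2\exp(-c\eps^2m)$ when $m\ge C\eps^{-2}k\log(\ee n/k)$.
\end{theorem}

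\begin{proof}
If $z$ is $k$-sparse, then $t(z)=0$ and $D(z)=z$. In general, $t(z)$ is at least the magnitude of rank $2k$, so $D(z)$ is $2k$-sparse.

Let $\psi(z)$ be the Euclidean norm of the $4k$ largest entries of $z$. Let $S_j(z)$ be the sum of its $j$ largest magnitudes. Each $S_j$ is a norm, $S_j\le\sqrt j\,\psi$ for $j\le4k$, and $kt=S_{2k}-S_k$. Hence
\[
|t(z)-t(z')|\le(1+\sqrt2)\,\psi(z-z')/\sqrt k .
\]
The vector $D(z)-D(z')$ is $4k$-sparse, and its $i$-th entry has magnitude at most $|z_i-z_i'|+|t(z)-t(z')|$. Therefore
\[
\|D(z)-D(z')\|\le(3+2\sqrt2)\,\psi(z-z')\le6\,\psi(z-z').
\]
The unit ball of the dual norm $\psi^*$ is the convex hull of the $4k$-sparse unit vectors, and $\psi^*$ equals the Euclidean norm on $4k$-sparse vectors. The hypothesis gives $\psi(Qv)\le\eps\|v\|$ for $4k$-sparse $v$, hence $\psi(Qv)\le\eps\psi^*(v)$ for all $v$. Thus
\[
\psi^*\big(\varphi_y(x)-\varphi_y(x')\big)\le6\eps\,\psi^*(x-x').
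\]
The last claim follows from the facts recalled in the Appendix.
\end{proof}

\section{Conclusion}

The contraction assumption behind restarted learning is compatible with underdetermined measurements and exact recovery. One weakly convex regularizer per model provides it for all operators with a restricted isometry property of sufficient order. For Gaussian operators and the models of Theorem~\ref{th:lower}, the resulting number of measurements is optimal among operator-independent regularizers, for a fixed modulus of strong convexity or a fixed one-step contraction factor. For sparse vectors, a general denoiser gives an exact one-step contraction with fewer measurements, by a factor of order $\log(\ee n/k)$.

\noindent\textbf{Future work.} The regularizer \eqref{eq:g} involves a supremum over $\Sigma$. We make no claim on the cost of its proximity operator, nor on whether training a network finds such a denoiser. Blur operators generally fail Assumption~\ref{as:rip}. Corollary~\ref{cor:retune} concerns derivatives at equilibrium, and we have not verified the additional regularity used in \cite{davy} for gradients after finitely many restarts.

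Three questions remain open. Corollary~\ref{cor:sharp} does not cover a block that contracts although its elementary step contracts in no norm. The dependence of Theorem~\ref{th:lower} on a small modulus $\mu$ may not be optimal. We also do not know whether Theorem~\ref{th:threshold} extends to arbitrary finite sets with $O(\log N)$ measurements.

\section{Appendix}

\begin{lemma}\label{lem:monotone}
Let $F$ be proper, lower semicontinuous and convex, and let $|\cdot|$ be a norm on a subspace containing $\dom F-\dom F$. Suppose that $F(x+v)+F(x-v)-2F(x)\ge\alpha|v|^2$ whenever $x\pm v\in\dom F$. Then
\[
\ip{z-z'}{x-x'}\ge\alpha|x-x'|^2\qquad\text{for all } z\in\partial F(x),\ z'\in\partial F(x').
\]
\end{lemma}

\begin{proof}
Let $v=x-x'$. The function $t\mapsto F(x'+tv)-\alpha t^2|v|^2/2$ is continuous and midpoint convex on $[0,1]$, hence convex. Its right derivative at $0$ is at least $\ip{z'}v$. Its left derivative at $1$ is at most $\ip zv-\alpha|v|^2$. The first does not exceed the second.
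\end{proof}

\noindent\textbf{Uniform convexity --} For $1<p\le2$, the Schatten norms satisfy \cite[Theorem~1]{bcl}
\begin{equation}\label{eq:bcl}
\|X+Y\|_p^2+\|X-Y\|_p^2\ge2\|X\|_p^2+2(p-1)\|Y\|_p^2 .
\end{equation}
The inequality also holds for $(\sum_j\|v_j\|^p)^{1/p}$, which is the Schatten norm of the block-diagonal matrix whose blocks are the columns $v_j$.

\noindent\textbf{Gaussian facts --} The following results are standard \cite{vershynin,foucart,blm}. The Gaussian width of a bounded set $S$ is $\omega(S)=\EE\sup_{w\in S}\ip wG$, with $G$ standard Gaussian.
\begin{enumerate}
\item Let $S$ be a symmetric set of unit vectors, $\eps\in(0,1)$ and $m\ge C\eps^{-2}\omega(S)^2$. A Gaussian operator satisfies $\sup_{w\in S}|\,\|Aw\|^2-1|\le\eps$ with probability at least $1-2\exp(-c\eps^2m)$.
\item The unit vectors of a union of $P$ subspaces of dimension at most $j$ satisfy $\omega^2\le C(j+\log P)$. The unit $d\times d$ matrices of rank at most $j$ satisfy $\omega^2\le4jd$.
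\item A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$.
\item A Gaussian operator satisfies $\PP(\sqrt m\|A\|>\sqrt n+\sqrt m+t)\le\ee^{-t^2/2}$ for $t>0$. For a unit vector $v$ and $t\in(0,1)$, it satisfies $\PP(\|Av\|^2\le t)\le(\ee t)^{m/2}$.
\item The expected largest magnitude of $j$ independent standard Gaussian variables is at least $c\sqrt{\log(2j)}$. The expected nuclear norm of a $j\times j$ standard Gaussian matrix is at least $cj^{3/2}$.
\end{enumerate}

\end{document}
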